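\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand\defn{\textit}
\newcommand\mat{\mathbf}
\renewcommand\vec{\mathbf}
\newcommand\ii{\mathrm{i}}
\newcommand\av[1]{\langle#1\rangle}
\newcommand\etal{\textit{et~al.}}
\newcommand\half{\tfrac12}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ccdot}{\!\cdot\!}

\begin{document}

\title{A semicircle bound on the spectra of random graphs with arbitrary
  degrees and communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The adjacency spectrum of a random network with community structure and
  arbitrary expected degrees can be calculated by random matrix methods,
  and its continuous band can look very different from the Wigner
  semicircle.  In this paper we ask whether some choice of degrees and
  communities can flatten the top of the band or move its highest point
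  away from the center.  We prove that none can.  In the limit of large
  size and large degree the spectral density is always greatest at zero,
  and it lies beneath the semicircle of the same height out to $1/\sqrt2$
  times the radius of that semicircle.  The bound is sharp and gives an
  exact formula for the maximum of the density.  It follows from an
  inequality for the Stieltjes transform that holds for centered random
  matrices with independent elements and any pattern of variances.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The eigenvalues of an ordinary random graph with large average degree
follow the Wigner semicircle law, but those of more realistic model
networks do not.  Broad degree distributions produce spectra with pointed
tops and long tails~\cite{FDBV01,GKK01}, and sometimes with a divergent
density~\cite{MS20}.  Vertices of unusually high degree produce eigenvalues
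detached from the rest~\cite{NN13}, and so do communities~\cite{NN12}.
Zhang, Nadakuditi, and Newman~\cite{ZNN14} brought degrees and communities
together in one calculation, using a model of Ball~\etal~\cite{BKN11} in
which each vertex carries a vector of parameters.  They found a few
outlying eigenvalues and a continuous band, whose shape depends on the
entire distribution of the vectors.

Since that distribution is arbitrary, as is the dimension of the vectors,
one might expect that almost any symmetric band could be produced.  The
mathematical literature on random matrices with unequal variances gives
some support to this view.  Ajanki, Erd\H{o}s, and Kr\"uger~\cite{AEK19}
showed that the band can break into several pieces, with gaps, cusps, and
local minima, and they classified its shape near the points where the
density is small.

Less is known about the points where the density is large.  The same
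authors proved an estimate which implies that the density at~$x$ is at most
of order $1/|x|$.  They also gave uniform bounds, with unspecified
constants, under regularity and connectivity conditions on the variances.
For matrices made of finitely many blocks, Kr\"uger and Renfrew~\cite{KR21}
determined when and how fast the density diverges at zero.  When it is
finite, its value at zero can be found by rescaling the matrix of variances
to make it doubly stochastic~\cite{AEK19}, a result recently extended to
correlated blocks by Kargin~\cite{Kargin26}.  To our knowledge, however,
none of this work says where the highest point of the band is or how high
it is.

In this paper we answer both questions.  We show that, whatever the degrees
and communities, the density~$\rho(x)$ of the band is greatest at $x=0$.
More precisely, if $R=2/[\pi\rho(0)]$ is the radius of the semicircle
distribution that has the same central height, then
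\begin{equation}
\rho(x) \le
\begin{cases}
\rho(0)\sqrt{1-x^2/R^2} & \text{for $|x|\le R/\sqrt2$,}\\
1/(\pi|x|)              & \text{for $|x|\ge R/\sqrt2$.}
\end{cases}
\label{eq:main}
\end{equation}
Thus no band has a flatter top than the semicircle.  The second line is a
simple consequence of an estimate in Ref.~\cite{AEK19}.  The first is new,
and we derive it by proving that the Stieltjes transform~$g$ of the band
satisfies
\begin{equation}
|g(x+\ii\eta)| \le |g(\ii\eta)|
\label{eq:ridge}
\end{equation}
for all real~$x$ and all $\eta>0$.  No assumption is needed about the
pattern of variances.  We also show that Eq.~\eqref{eq:main} cannot be
improved at any value of~$x$, and we calculate the height of the band for
the model of Ball~\etal

\section{The model}
\label{sec:model}
In the model of Refs.~\cite{BKN11,ZNN14}, each of $n$ vertices is given a
$q$-component vector~$\vec{k}_i$, and all products
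$\vec{k}_i\ccdot\vec{k}_j$ are non-negative.  The elements~$A_{ij}$ of the
symmetric adjacency matrix are independent Poisson variables whose mean,
and hence also variance, is
\begin{equation}
S_{ij} = {\vec{k}_i\ccdot\vec{k}_j\over2m},\qquad
2m = \Bigl| \sum_i \vec{k}_i \Bigr|.
\label{eq:bkn}
\end{equation}
Vertex~$i$ has expected degree $\sum_j S_{ij}$ and the average degree is
$c=2m/n$.  Roughly speaking, the lengths of the vectors set the degrees and
their directions set the communities.

The band is found by solving the equations
\begin{equation}
{1\over G_i(z)} = z - \sum_{j=1}^n S_{ij} G_j(z)
\label{eq:dyson}
\end{equation}
for the diagonal elements~$G_i$ of the resolvent of the centered matrix
$\mat{X}=\mat{A}-\av{\mat{A}}$, and then forming the Stieltjes transform
\begin{equation}
g(z) = {1\over n} \sum_{i=1}^n G_i(z).
\label{eq:g}
\end{equation}
We will not need the special form~\eqref{eq:bkn} until we come to examples,
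so from here on $\mat{S}$ is any symmetric matrix with non-negative
elements.  This allows for disassortative and bipartite structure, and for
weighted edges.

We use the following facts, which are contained in Theorem~2.1 of
Ref.~\cite{AEK19} (with the opposite sign convention).  For $\Im z>0$,
Eq.~\eqref{eq:dyson} has exactly one solution with $\Im G_i<0$ for all~$i$.
Each $G_i(z)$ is the average of $1/(z-\lambda)$ over a probability
distribution of real~$\lambda$ that is symmetric about zero.  And
\begin{equation}
{1\over n} \sum_i |G_i(z)|^2 \le {4\over|z|^2}.
\label{eq:l2}
\end{equation}
It follows that $g$ is the Stieltjes transform of a symmetric probability
distribution, which we call~$\rho_{\mat{S}}$.

By a \defn{band} we will mean any distribution~$\rho_{\mat{S}}$, or any
probability distribution that is a weak limit of them.  The connection with
actual eigenvalues is well established~\cite{Shlyakhtenko96,Zhu20}.
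Suppose, for instance, that a sequence of symmetric random matrices has
independent centered elements that satisfy Lindeberg's condition, that
their variances~$S_{ij}$ are uniformly of order at most $1/n$, and that
$nS_{ij}$, viewed as a step function on the unit square, converges in the
cut metric.  Then by Theorems~3.2 and~3.4 of Ref.~\cite{Zhu20} the
distribution of the eigenvalues converges to the limit
of~$\rho_{\mat{S}}$.  This applies to $\mat{X}/\sqrt{c}$ when
$1\ll c\ll n$ and the vectors, measured in units of~$c$, are drawn from a
fixed bounded distribution.  Restoring~$\av{\mat{A}}$, which has rank at
most~$q$, does not change the limit.

For any band we define the smoothed density
\begin{equation}
\rho_\eta(x) = -{1\over\pi} \Im g(x+\ii\eta),
\end{equation}
which is the spectrum broadened by a Lorentzian of width~$\eta$.  We write
$\rho(x)$ for the upper limit of $\rho_\eta(x)$ as $\eta\to0$.  This
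coincides with the ordinary spectral density wherever the latter is
continuous.

\section{Calculation of the bound}
Our strategy is to compare the solutions of Eq.~\eqref{eq:dyson} at the two
points $x+\ii\eta$ and~$\ii\eta$.  The comparison cannot be made one vertex
at a time, because the individual~$G_i$ do not obey Eq.~\eqref{eq:ridge}.
(An example is given in Section~\ref{sec:examples}.)  We therefore write
the equations as sums over edges, and show that any excess at one end of an
edge is made up at the other.

\subsection{Equations on the edges}
\label{sec:edges}
Fix a matrix~$\mat{S}$ and a point $z=x+\ii\eta$ with $\eta>0$.  Because the
spectrum is symmetric it is enough to consider $x>0$.  For the same reason
$G_i(\ii\eta)$ is purely imaginary, so we can write
\begin{equation}
G_i(z) = b_i(p_i-\ii),\qquad G_i(\ii\eta) = -\ii\,b_i y_i,
\label{eq:coords}
\end{equation}
with $b_i>0$, $y_i>0$, and $p_i$ real.  The imaginary and real parts of
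Eq.~\eqref{eq:dyson} at~$z$ are
\begin{align}
{1\over b_i(1+p_i^2)} &= \eta + \sum_j S_{ij} b_j,
\label{eq:im}\\
{p_i\over b_i(1+p_i^2)} &= x - \sum_j S_{ij} b_j p_j,
\label{eq:re}
\end{align}
and the same equation at~$\ii\eta$ reads
\begin{equation}
{1\over b_i y_i} = \eta + \sum_j S_{ij} b_j y_j.
\label{eq:axis}
\end{equation}

Now give the edge between $i$ and $j$ a weight $\omega_{ij}=S_{ij}b_ib_j$.
The terms in~$\eta$ can be treated as edges to one extra vertex,
numbered~0, for which we set
\begin{equation}
y_0=1,\quad p_0=0,\quad \omega_{i0}=\omega_{0i}=\eta b_i,\quad
\omega_{00}=0.
\end{equation}
The weights are symmetric and non-negative, and for $i=1\ldots n$
Eqs.~\eqref{eq:im} to~\eqref{eq:axis} become
\begin{align}
\sum_{j=0}^n \omega_{ij} (1+p_i^2) &= 1,
\label{eq:e1}\\
\sum_{j=0}^n \omega_{ij} (p_i+p_j) &= x b_i,
\label{eq:e2}\\
\sum_{j=0}^n \omega_{ij}\, y_i y_j &= 1.
\label{eq:e3}
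\end{align}
In deriving~\eqref{eq:e2} we have used~\eqref{eq:e1} to replace
$p_i/(1+p_i^2)$ by $\sum_j\omega_{ij}p_i$.

\subsection{An inequality for a single edge}
\label{sec:pair}
The main step is an elementary inequality in four real variables.  Let
\begin{equation}
t(p)=\sqrt{1+p^2},\qquad w(p)=t(p)+p,
\end{equation}
so that $w>0$, $w+1/w=2t$, $w-1/w=2p$, and $w(p)w(-p)=1$.  Define
\begin{equation}
\gamma(p) =
\begin{cases}
w(p)          & \text{for $p\ge0$,}\\
(1+p^2)\,w(p) & \text{for $p\le0$.}
\end{cases}
\end{equation}
For $p\le0$ we have $\gamma(p)=t^2/(t+|p|)\le t(p)$, and hence for all~$p$
\begin{equation}
\gamma(p)\gamma(-p) = 1+p^2,\qquad w(p)\le\gamma(p)\le w(|p|).
\label{eq:gammaprops}
\end{equation}
To each point $(y,p)$ with $y>0$ we assign the ratio $r=y/\gamma(p)$ and
the number
\begin{equation}
F(y,p) =
\begin{cases}
1-r   & \text{for $r\le1$,}\\
1/r-1 & \text{for $r\ge1$.}
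\end{cases}
\label{eq:F}
\end{equation}

Given any two such points $(y,p)$ and $(y',p')$, put
\begin{equation}
f = F(y,p)+F(y',p'),\qquad K = yy'+pp'-1.
\end{equation}
We claim that
\begin{equation}
f^2 + 2fK \le (p+p')^2.
\label{eq:pair}
\end{equation}
The proof has three parts.  Throughout, we write $P=\half|p+p'|$ and note
that $pp'\le P^2$.

\begin{enumerate}
\item We first show that
\begin{equation}
\gamma(p)\gamma(p') + pp' \le w(P)^2 + P^2.
\label{eq:mean}
\end{equation}
Suppose $p$ and $p'$ have the same sign.  The function
$\ln w(p)=\sinh^{-1}p$ is concave for $p\ge0$, so
$\gamma(p)\gamma(p')\le w(|p|)w(|p'|)\le w(P)^2$, and~\eqref{eq:mean}
follows.

Otherwise we may take $p\ge0$ and $p'=-Q\le0$.  Regard the left-hand side
as a function of~$p$,
\begin{equation}
L(p) = \gamma(-Q)\,w(p) - Qp.
\end{equation}
Using $w'=w/t$ and $w''=1/t^3$ we find that $L(Q)=1$, that
$L'(Q)=t(Q)-Q\le1$, and that $0<L''(p)\le t(Q)/t(p)^3$.  For $p\ge Q$ we
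therefore have $L''\le1$, and Taylor's theorem gives $L(p)\le1+2P+2P^2$.
For $0\le p\le Q$ we note that $L(0)\le t(Q)\le1+Q$, so that by convexity
$L(p)\le1+Q-p=1+2P$.  In both cases $L(p)\le(1+P)^2+P^2$, which
implies~\eqref{eq:mean} because $w(P)\ge1+P$.

\item Next we prove~\eqref{eq:pair} when $rr'\le1$.  Let $\xi=\sqrt{rr'}$
  and label the points so that $r\le r'$.  If $r'\le1$ then
  $f=2-r-r'\le2-2\xi$.  If $r'>1$ then $f=(1-\xi^2)/r'\le1-\xi^2$.  Either
  way,
\begin{equation}
0\le f\le2(1-\xi).
\label{eq:frange}
\end{equation}
For fixed~$K$ the expression $f^2+2fK$ is convex in~$f$, so it is at most
the larger of its values at the two ends of this range.  These values are
zero and $4(1-\xi)(K+1-\xi)$.  Now, by Eq.~\eqref{eq:mean},
\begin{align}
K+1 &= \xi^2\bigl[\gamma(p)\gamma(p')+pp'\bigr] + (1-\xi^2)\,pp'
       \nonumber\\
    &\le \xi^2w^2+P^2,
\end{align}
where $w$, and $t$ below, are evaluated at~$P$.  And since $w^2+1=2tw$ we
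have the identity
\begin{equation}
(1-\xi)(\xi^2w^2+P^2-\xi) = P^2 - \xi(t-\xi w)^2.
\end{equation}
Hence both end values are at most $4P^2=(p+p')^2$.

\item Finally, if $rr'>1$, we replace each of the two points by its image
  under the map
\begin{equation}
(y,p)\to\bigl((1+p^2)/y,\,-p\bigr).
\end{equation}
By Eq.~\eqref{eq:gammaprops} this turns $r$ into~$1/r$ and hence $F$
into~$-F$, and it leaves $(p+p')^2$ unchanged.  The new pair is covered by
part~2.  Its values $\tilde f$ and~$\tilde K$ satisfy $\tilde f=-f\ge0$ and
\begin{align}
K+\tilde K &= yy' + {t(p)^2t(p')^2\over yy'} + 2pp'-2 \nonumber\\
  &\ge 2\bigl[t(p)t(p')+pp'-1\bigr] \ge 0,
\end{align}
because $t(p)t(p')\ge1+|pp'|$.  Thus $fK\le\tilde f\tilde K$,
and~\eqref{eq:pair} for the new pair implies~\eqref{eq:pair} for the old
one.
\end{enumerate}

\subsection{Bound on the Stieltjes transform}
\label{sec:stieltjes}
We now sum Eq.~\eqref{eq:pair} over the edges.  Write $F_i=F(y_i,p_i)$,
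choose an angle $0<\phi<\pi$, let $\tau=\tan\half\phi$, and define
\begin{align}
\mu_i  &= (1+\tau^2)\,p_i - 2F_i\,(p_i+\tau),
\label{eq:mu}\\
E_{ij} &= \mu_i\,(p_i+p_j) + 2F_i\,(1+p_i^2-y_iy_j).
\label{eq:E}
\end{align}
When we multiply $E_{ij}$ by $\omega_{ij}$ and sum over~$j$, the second
term cancels by Eqs.~\eqref{eq:e1} and~\eqref{eq:e3}.  The first is given
by Eq.~\eqref{eq:e2}, so $\sum_j\omega_{ij}E_{ij}=xb_i\mu_i$ for $i\ge1$.
For the extra vertex we have $F_0=\mu_0=0$ and hence $E_{0j}=0$.

On the other hand, if $f$ and $K$ denote the quantities of
Section~\ref{sec:pair} for the points $(y_i,p_i)$ and $(y_j,p_j)$, and
$s=p_i+p_j$, then substituting~\eqref{eq:mu} into~\eqref{eq:E} gives
\begin{equation}
E_{ij} = \bigl[(1+\tau^2)p_i-2\tau F_i\bigr]s - 2F_iK.
\end{equation}
Adding the same expression with $i$ and $j$ exchanged,
\begin{equation}
E_{ij}+E_{ji} = (s^2-f^2-2fK) + (\tau s-f)^2,
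\end{equation}
which is non-negative by Eq.~\eqref{eq:pair}.  The weights being symmetric,
we conclude that
\begin{equation}
x\sum_{i=1}^n b_i\mu_i
  = \half \sum_{i,j=0}^n \omega_{ij}\,(E_{ij}+E_{ji}) \ge 0.
\label{eq:sum}
\end{equation}

It remains to bound $\mu_i$ from above.  Since $2-1/r\le r$,
Eq.~\eqref{eq:F} implies $0<1-F\le y/\gamma(p)\le y/w(p)$.  Also, from
$2p=w-1/w$,
\begin{equation}
2(p+\tau) = (1+\tau^2)\,w(p) - {[\tau w(p)-1]^2\over w(p)}.
\end{equation}
Together these give
\begin{equation}
2(1-F_i)(p_i+\tau)\le(1+\tau^2)\,y_i,
\label{eq:vertex}
\end{equation}
with equality only if $\tau w(p_i)=1$.  Therefore
\begin{align}
\mu_i &= 2(1-F_i)(p_i+\tau) - (1-\tau^2)\,p_i - 2\tau \nonumber\\
      &\le (1+\tau^2)\,(y_i - p_i\cos\phi - \sin\phi).
\label{eq:mubound}
\end{align}
Multiplying by $b_i/n$, summing over~$i$, and using Eqs.~\eqref{eq:coords}
and~\eqref{eq:sum}, we get
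\begin{equation}
0 \le {\sum_i b_i\mu_i\over n(1+\tau^2)}
  \le |g(\ii\eta)| - \Re\bigl[e^{\ii\phi}g(z)\bigr].
\label{eq:chain}
\end{equation}
As $\Im g(z)<0$ we can choose $\phi=-\arg g(z)$, and the result is
Eq.~\eqref{eq:ridge}.

We will need one further inequality.  Equation~\eqref{eq:dyson} says that
$zG_i-1=\sum_jS_{ij}G_iG_j$, and $|G_i|=b_it_i$ with $t_i=t(p_i)$.  Since
$t_it_j\le\half(t_i^2+t_j^2)$, Eq.~\eqref{eq:e1} gives
\begin{equation}
|zg(z)-1| \le {1\over n}\sum_{i,j=1}^n \omega_{ij}t_it_j \le 1.
\label{eq:disk}
\end{equation}
This is a form of the known fact that the matrix with elements
$|G_i|S_{ij}|G_j|$ has norm at most one, which also underlies
Eq.~\eqref{eq:l2}~\cite{AEK19}.

Weak convergence of distributions implies convergence of their Stieltjes
transforms at each point of the upper half-plane.  Equations~\eqref{eq:ridge}
and~\eqref{eq:disk} contain no constants that depend on~$\mat{S}$, so they
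pass to the limit and hold for every band, including bands of unbounded
support.

\subsection{Bound on the spectral density}
\label{sec:density}
Since $|g(\ii\eta)|=\pi\rho_\eta(0)$, an immediate consequence of
Eq.~\eqref{eq:ridge} is that
\begin{equation}
\rho_\eta(x)\le\rho_\eta(0)
\label{eq:smoothed}
\end{equation}
for all $x$ and all $\eta>0$.  The smoothed spectrum is highest at the
center at every resolution.  This statement is meaningful even when the
density diverges at zero or has a delta function there.

Next, $g$ is analytic in the half-plane $\Im z\ge\eta$ and vanishes at
infinity there, so by the maximum modulus principle Eq.~\eqref{eq:ridge}
implies $|g(z)|\le|g(\ii\eta)|$ throughout that half-plane.  In particular
$|g(\ii\eta)|$ is monotonic in~$\eta$, and as $\eta\to0$ it increases to a
limit
\begin{equation}
H = \pi\rho(0) = \sup_{\Im z>0} |g(z)|,
\label{eq:H}
\end{equation}
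which may be infinite.  If $H$ is finite then all the smoothed densities
are bounded by~$H/\pi$, and the band has a density with the same bound.
Finiteness at the single point $x=0$ thus implies boundedness everywhere.

Now fix $x\ne0$.  By Eq.~\eqref{eq:disk}, $g(x+\ii\eta)$ stays bounded as
$\eta\to0$, so it has a limit point $g_0$ with $-\Im g_0=\pi\rho(x)$.  This
point satisfies
\begin{equation}
|g_0|\le H,\qquad |xg_0-1|\le1,\qquad \Im g_0\le0.
\label{eq:region}
\end{equation}
The middle condition can be written $2x\Re g_0\ge x^2|g_0|^2$, and hence
\begin{equation}
\pi^2\rho(x)^2 = |g_0|^2-(\Re g_0)^2
  \le |g_0|^2 - \tfrac14x^2|g_0|^4.
\label{eq:quartic}
\end{equation}
The right-hand side increases strictly with $|g_0|$ until
$|g_0|=\sqrt2/|x|$, where it reaches its largest value~$1/x^2$.  So
$\rho(x)\le1/(\pi|x|)$ always.  When $H\le\sqrt2/|x|$ we can instead replace
$|g_0|$ by~$H$, which gives
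\begin{equation}
\rho(x) \le {H\over\pi}\sqrt{1-\tfrac14H^2x^2}.
\label{eq:semi}
\end{equation}
With $R=2/H$ these are the two lines of Eq.~\eqref{eq:main}, and the proof
is complete.

When $\rho(0)$ is finite it follows that $\rho(x)<\rho(0)$ for every
$x\ne0$.  A band can have side peaks and detached pieces, but none of them
is as tall as the center.  If the density is twice differentiable at zero
we also get a lower limit on its curvature there,
$-\rho''(0)\ge\frac14\pi^2\rho(0)^3$.

\subsection{Sharpness of the bound}
\label{sec:sharp}
If every vertex has the same expected degree~$d$, then all the $G_i$ are
equal and the band is a semicircle, whatever the community structure.  In
that case $H=1/\sqrt{d}$, and
\begin{equation}
g_0 = {e^{-\ii\phi}\over\sqrt{d}} \quad\text{at}\quad
x=2\sqrt{d}\cos\phi.
\label{eq:sc}
\end{equation}
The first line of Eq.~\eqref{eq:main} is then an equality over its whole
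range.

More generally, Eq.~\eqref{eq:region} contains everything that can be said
about the transform at a point $x>0$ from a knowledge of the central
height.  To see this, take a finite~$H$ and any $g_0=|g_0|e^{-\ii\phi}$ in
the interior of the region~\eqref{eq:region}, which means that
$0<\phi<\half\pi$, $|g_0|<H$, and $|g_0|<2\cos\phi/x$.  Consider three
communities with no edges between them and constant expected degree within
each.  This is the model~\eqref{eq:bkn} with vectors along three
perpendicular axes, and both $g$ and $H$ are averages over the communities,
weighted by size.

Give the first community the degree $d_1$ for which
$x=2\sqrt{d_1}\cos\phi$, and a fraction $|g_0|\sqrt{d_1}<1$ of the
vertices.  By Eq.~\eqref{eq:sc} it contributes exactly $g_0$ to the
transform at~$x$, and $|g_0|$ to~$H$.  Put all but a fraction~$\epsilon$ of
the network in this community and a second one of very large degree~$d_2$,
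which contributes at most $1/\sqrt{d_2}$ to either quantity.  Give the
remaining fraction~$\epsilon$ whatever degree makes the total height equal
to~$H$.  By Eq.~\eqref{eq:disk} it contributes at most $2\epsilon/x$ to the
transform at~$x$.  (Only the ratios of the degrees matter, since a common
factor rescales the spectrum.)  Letting $\epsilon\to0$ and $d_2\to\infty$,
we come arbitrarily close to~$g_0$.  In particular, for $x>R/\sqrt2$ we can
approach the boundary point $(1-\ii)/x$, so the second line of
Eq.~\eqref{eq:main} cannot be improved either.

We can also say exactly when the semicircle is touched.  Let $\mat{S}$ be a
finite matrix with $H<\infty$, and suppose that Eq.~\eqref{eq:semi} is an
equality at a single point $0<x\le R/\sqrt2$.  We will show that all
expected degrees must be equal.

By Eq.~\eqref{eq:quartic} we have $|g_0|=H$, and $\Im g_0<0$.  The values
$G_i(x+\ii\eta)$ are bounded by Eq.~\eqref{eq:l2}, and
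$|G_i(\ii\eta)|\le nH$.  We can therefore let $\eta\to0$ along a sequence
on which all of them converge and $g\to g_0$.  Call the limits $G_i$
and~$-\ii v_i$.  By Eq.~\eqref{eq:dyson} none of them is zero.

Applying Eq.~\eqref{eq:ridge} to each connected component~$C$ of the graph
of nonzero elements of~$\mat{S}$ gives $|\sum_C G_i|\le\sum_C v_i$.  Since
$|g_0|=H$, each of these inequalities is an equality and each sum
$\sum_C G_i$ has the same phase as~$g_0$.  So every component contains a
vertex with $b_i=-\Im G_i>0$.  But $b_i=|G_i|^2\sum_jS_{ij}b_j$, so the
neighbors of such a vertex have the same property, and hence $b_i>0$ for
all~$i$.

The calculations of Sections~\ref{sec:edges} and~\ref{sec:stieltjes} now
apply with $\eta=0$.  For $\phi=-\arg g_0$ the right-hand side of
Eq.~\eqref{eq:chain} vanishes, so Eq.~\eqref{eq:vertex} is an equality at
every vertex.  Thus $\tau w(p_i)=1$, and all the $p_i$ have a common
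value~$p$.  Equations~\eqref{eq:e1} and~\eqref{eq:e2} then give
$xb_i=2p/(1+p^2)$, so all the $G_i$ are equal, and Eq.~\eqref{eq:dyson}
shows that $\sum_jS_{ij}$ is the same for all~$i$.  A band~$\rho_{\mat{S}}$
that touches its semicircle at one such point is therefore the semicircle
itself.

\subsection{Examples}
\label{sec:examples}
Because the maximum is known to be at zero, we can find it without solving
for the rest of the band.  Consider the model~\eqref{eq:bkn} with all
$\vec{k}_i$ nonzero.  Writing $G_i(\ii\eta)=-\ii v_i$,
Eq.~\eqref{eq:dyson} implies $S_{ii}v_i^2\le1$, so the $v_i$ stay bounded
as $\eta\to0$.  Any limit of them satisfies $1/v_i=\sum_jS_{ij}v_j$.  In
terms of the vector $\vec{e}=(\sqrt{c}/2m)\sum_jv_j\vec{k}_j$ this reads
$v_i=\sqrt{c}/(\vec{k}_i\ccdot\vec{e})$, and hence
\begin{equation}
\vec{e} = {1\over n}\sum_j {\vec{k}_j\over\vec{k}_j\ccdot\vec{e}}.
\label{eq:evec}
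\end{equation}
Taking the product with $\vec{e}$ shows that it is a unit vector.
Equation~\eqref{eq:evec} is also the condition for a stationary point of
$n^{-1}\sum_j\ln(\vec{k}_j\ccdot\vec{e})-\half|\vec{e}|^2$, which is
strictly concave on the cone where all $\vec{k}_j\ccdot\vec{e}>0$.  So
$\vec{e}$ is the unique unit vector in this cone that maximizes
$\prod_j\vec{k}_j\ccdot\vec{e}$, and
\begin{equation}
\max_x\rho(x)
  = {\sqrt{c}\over\pi n}\sum_{i=1}^n {1\over\vec{k}_i\ccdot\vec{e}}.
\label{eq:height}
\end{equation}

Take for instance the two-community networks of Ref.~\cite{ZNN14}, in which
the vertices come in pairs with vectors $(\kappa_i,\theta)$ and
$(\kappa_i,-\theta)$, and $\kappa_i$ is the expected degree.
Equation~\eqref{eq:evec} is solved by $\vec{e}=(1,0)$.  For any degree
distribution, then, the greatest density in the band is $\sqrt{c}/\pi$
divided by the harmonic mean of the expected degrees.

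The spectrum plotted in that paper has degrees 60 and 120 in equal numbers.
Its maximum is $\sqrt{90}/(80\pi)\simeq0.0377$, and it must lie beneath a
semicircle of radius $R\simeq16.9$ for $|x|\le11.9$.  At $x=10$, say, the
bound is $0.0304$, while the cubic equation of Ref.~\cite{ZNN14} gives a
density of $0.0253$.

As a second example, take a large network with $q=1$ in which every vertex
has expected degree~$c$, apart from one hub of degree~$2c$.  For the hub
Eq.~\eqref{eq:dyson} gives
\begin{equation}
G_{\textrm{hub}}(z) = {1\over z-2c\,g(z)} = {1\over\sqrt{z^2-4c}}.
\end{equation}
Its share of the spectrum has density $1/(\pi\sqrt{4c-x^2})$, which has a
minimum at the center of the band and diverges at the edges.  One might
hope to build a band with a dip in the middle by adding many vertices of
this kind, in suitably chosen communities.  Equation~\eqref{eq:smoothed}
says that their effect on the other vertices, and on one another, will
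always prevent it.

Lastly, our results apply to other matrices whose spectra are governed by
Eq.~\eqref{eq:dyson}.  Normalizing the adjacency matrix by powers of the
expected degrees only changes~$\mat{S}$.  And the singular values of a
square matrix with independent centered elements, such as the centered
adjacency matrix of a directed network, are the non-negative eigenvalues of
a symmetric bipartite matrix of twice the size.  For any pattern of
variances, their limiting density is therefore greatest at zero, and lies
beneath the quarter-circle law of the same height out to $1/\sqrt2$ times
its radius.

\section{Conclusions}
In this paper we have shown that the spectral band of a random network with
independent edges and large degrees is always highest at its center, and
that for a given height the semicircle has the flattest possible top.  The
bound, Eq.~\eqref{eq:main}, is the best possible at every point, and for
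the model of Ball~\etal\ the height itself is given by
Eq.~\eqref{eq:height}.  These results rest on one inequality for the
Stieltjes transform, Eq.~\eqref{eq:ridge}, which holds for any pattern of
variances.

The smoothed form of the result, Eq.~\eqref{eq:smoothed}, involves no model
parameters.  If the limiting spectrum of a family of networks violates it,
then no choice of expected degrees and communities, overlapping or
otherwise, will reproduce that spectrum as a band.  To use this as a test
on a single network one would need estimates of the finite-size and
finite-degree corrections, which we have not given.

Some hypothesis on the network is certainly necessary.  Random regular
graphs of degree three to six, whose degrees are small and whose edges are
not independent, have a spectral density with a local minimum at
zero~\cite{McKay81}.  We do not know whether Eq.~\eqref{eq:ridge} survives
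for independent edges at bounded average degree, or for centered random
matrices with correlated elements.

\end{document}
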